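# A Proximal Method for Non-convex Nash–Cournot Mixed Variational Inequalities with Random Demand on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a randomized proximal method for the non-convex mixed variational inequality of a Nash–Cournot model with many firms, many markets and affine prices. We assume that the network of markets has bounded treewidth and that the costs satisfy a covering condition, which holds for every minimum of finitely many convex functions. Neither prox-convexity nor monotonicity is required. If the demand intercepts are independent with bounded densities, then with probability $1-\delta$ the method comes within $\varepsilon$ of an exact global equilibrium. Its running time is polynomial in the size of the model, the covering constant, the density bound, $1/\delta$ and $\log(1/\varepsilon)$. The costs are not random. A second method, with restarts, converges for almost every demand. For finite strategy sets, one random demand shock along a suitable direction is enough, and the equilibrium is found exactly. Without the covering condition the problem is CLS-hard, even with random demand.

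**Keywords.** Non-convex mixed variational inequalities, Nash–Cournot equilibrium, proximal algorithms, smoothed analysis.

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^D$ be non-empty, and let $\mathcal F:\mathbb R^D\to\mathbb R^D$ and $h:\mathcal C\to\mathbb R$ be given. The mixed variational inequality (MVI) with these data is the problem

$$\text{find }\bar x\in\mathcal C:\quad \langle\mathcal F(\bar x),y-\bar x\rangle+h(y)-h(\bar x)\ge0\quad\forall\,y\in\mathcal C.\tag{1.1}$$

We write $\Omega$ for its solution set. A main source of non-convex instances is the Nash–Cournot model with fixed charges, indivisible units or economies of scale [12, 15, 16].

In the network form of this model [1] there are $n$ firms and $m$ markets. Firm $i$ serves a non-empty set $M_i$ of markets and chooses $x_i\in\mathbb R^{M_i}$ at cost $c_i(x_i)\in(-\infty,+\infty]$. We extend $x_i$ by zeros to a vector of $\mathbb R^m$. The total supply and the price vector are

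$$\sigma(x)=\sum_i x_i,\qquad p(x)=a-\sigma(x),$$

where $a\in\mathbb R^m$ is the vector of demand intercepts. Arbitrary positive demand slopes and finite capacities reduce to unit slopes and outputs in $[0,1]$ by a change of units. Put $D=\sum_i|M_i|$, $\mathcal C=\prod_i\operatorname{dom}c_i$ and

$$\mathcal F_i(x)=\big(\sigma(x)-x_i-a\big)\big|_{M_i},\qquad h_i=c_i+\|\cdot\|^2,\qquad h(x)=\sum_ih_i(x_i).\tag{1.2}$$

If firm $i$ switches to $z$, its profit is $-\langle\mathcal F_i(x),z\rangle-h_i(z)$. Hence $\Omega$ is the set of global pure Nash equilibria.

For convex costs, polynomial-time methods are known in several settings [1, 10], and Hajiaghayi and Mahdavi [9] have recently found sharp thresholds for polynomial demand. For non-convex costs, the methods of [15, 16] search over subdivisions of the strategy sets, the method of [19] finds stationary points, and those of [4] need convexity and monotonicity conditions. Grad and Lara [8] and Izuchukwu et al. [11] applied splitting methods to non-convex MVI (1.1). In 2024, Okeke and Bello [18] studied the following one.

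**Algorithm 1.1.** *Relaxed Inertial Forward-Backward-Forward Method*

$$\begin{cases}z^k=u^k+\theta(u^k-u^{k-1}),\\ y^k=\operatorname{Prox}_{h+\iota_{\mathcal C}}\big(z^k-\tfrac1\alpha\mathcal F(z^k)\big),\\ u^{k+1}=(1-\rho)z^k+\rho\big(y^k+\tfrac1\alpha(\mathcal F(z^k)-\mathcal F(y^k))\big).\end{cases}$$

Their analysis, like that of [8], assumes that $h$ is prox-convex and that

$$\langle\mathcal F(y),y-\bar x\rangle+h(y)-h(\bar x)\ge0\quad\forall\,y\in\mathcal C,\ \forall\,\bar x\in\Omega.\tag{1.3}$$

This excludes very simple oligopolies.

**Example 1.2.** Take one market, $n$ firms that produce $0$ or $1$ at no cost, and a non-integer $a\in(1,n)$. The equilibria are the $\binom n{\lfloor a\rfloor}$ profiles with $\lfloor a\rfloor$ active firms. Each of them is strict, so (1.3) fails whenever $y$ and $\bar x$ are two different equilibria.

None of the works above computes a global equilibrium for non-convex costs in time polynomial in $n$ and $\log(1/\varepsilon)$. In this paper we obtain such a bound in the sense of smoothed analysis [20], with randomness in the demand alone. We assume bounded treewidth, which includes any fixed number of markets, and the covering condition (A2) below. The results are as follows.

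- For independent intercepts with bounded densities, our first method reaches distance $\varepsilon$ from $\Omega$ in polynomial time with high probability (Theorem 3.8).
- Our second method converges for almost every $a$ and needs no knowledge of the covering constant or the density bound (Theorem 4.2).
- For finite strategy sets, a single shock along a suitable direction is enough, however many markets there are (Theorem 4.3).
- Condition (A2) holds for minima of finitely many convex functions, among others, and without it the problem is CLS-hard (Section 5).

The closest technique is that of Beier and Vöcking [3]. They perturb one coefficient for each variable, which isolates the optimal solution, and then round adaptively. Random demand does not isolate a solution, as Example 1.2 shows. It does isolate the *total supply*. A unilateral deviation changes the total supply by its own size, so near a minimum of the potential only small deviations can be profitable. The method can therefore break the remaining ties itself, at every scale, with random penalties that small deviations do not see. The ingredients are the isolation lemma [14], randomly shifted grids [2], and perturbations summed over scales as in [6].

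## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $(z,x_{-i})$ for $x$ with $x_i$ replaced by $z$. We assume that every market is served, so $m,n\le D$. The best replies of firm $i$ are the points of $\mathcal R_i(-\mathcal F_i(x))$, where

$$\mathcal R_i(v):=\arg\min_z\{h_i(z)-\langle v,z\rangle\}=\operatorname{Prox}_{\frac12c_i}(v/2).$$

A *proximal call* returns some $z\in\mathcal R_i(v)$ together with $c_i(z)$. Our methods have no other access to the costs. We also count *operations*: arithmetic, comparisons, roundings and uniform random draws of real numbers.

The game has the well-known exact potential [1, 13]

$$\Phi(x)=\sum_ih_i(x_i)+\sum_{i<l}\langle x_i,x_l\rangle-\langle a,\sigma(x)\rangle .$$

For $x,y\in\mathcal C$ and $z\in\operatorname{dom}c_i$, direct expansion gives

$$\Phi(z,x_{-i})-\Phi(x)=h_i(z)-h_i(x_i)+\langle\mathcal F_i(x),z-x_i\rangle,\tag{2.1}$$

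$$\Phi(y)-\Phi(x)=\sum_i\big[\Phi(y_i,x_{-i})-\Phi(x)\big]+\sum_{i<l}\langle y_i-x_i,y_l-x_l\rangle,\tag{2.2}$$

$$\Phi(y)=\sum_i\Big[c_i(y_i)+\tfrac12\|y_i\|^2-\langle p(x),y_i\rangle\Big]+\tfrac12\|\sigma(y)-\sigma(x)\|^2-\tfrac12\|\sigma(x)\|^2.\tag{2.3}$$

By (2.1), every $z\in\mathcal R_i(v)$ satisfies

$$\Phi(z,x_{-i})-\Phi(x)\le\langle v+\mathcal F_i(x),z-x_i\rangle.\tag{2.4}$$

The largest gain that a firm can obtain by deviating from $x$ is

$$\operatorname{reg}(x):=\max_i\Big(\Phi(x)-\min_z\Phi(z,x_{-i})\Big).$$

It can be computed with $n$ proximal calls once the costs at $x$ are known.

**Definition 2.1.** The *supply set* of firm $i$ at the price $p\in\mathbb R^{M_i}$ is $\mathcal S_i(p):=\{z:z\in\mathcal R_i(p+z)\}$.

These are the outputs that the firm would keep when the market price is $p$. This is the backward reply used by Novshek [17].

**Definition 2.2.** A *tree decomposition* of the network is a tree whose nodes carry sets of markets, called bags. Each $M_i$ must lie in some bag, and the nodes whose bags contain a given market must form a subtree.

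For a fixed bound $w$ on the bag size, a decomposition with at most $m$ nodes can be found in linear time if one exists [5]. We always take one with at most $m$ nodes. A single bag gives $w=m$.

A *$\tau$-minimizer* of a function is a point whose value exceeds the infimum by at most $\tau$. The next lemma is a continuous form of the isolation arguments in [3, 14].

**Lemma 2.3.** *Let $X$ be a non-empty set, let $A:X\to\mathbb R$ be bounded below, and let $t:X\to\mathbb R$ take values in a closed interval of length $T$. Let $\xi$ be a random variable with density at most $\phi$, and let $\tau,r>0$. With probability at least $1-16\phi T\tau/r^2$, any two $\tau$-minimizers $x,y$ of $A-\xi t$ satisfy $|t(x)-t(y)|\le r$.*

*Proof.* The function $W(\xi)=\sup_x\{\xi t(x)-A(x)\}$ is finite and convex. Its right derivative $W'$ is non-decreasing and takes values in the same interval as $t$. Put $u=4\tau/r$. Suppose that $x,y$ are $\tau$-minimizers at $\xi$ with $t(x)-t(y)>r$. Then

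$$uW'(\xi+u)\ge W(\xi+u)-W(\xi)\ge ut(x)-\tau,$$

$$uW'(\xi-u)\le W(\xi)-W(\xi-u)\le ut(y)+\tau .$$

Hence $W'(\xi+u)-W'(\xi-u)>r/2$. This difference is non-negative, and its integral over $\mathbb R$ is at most $2uT$. So it exceeds $r/2$ on a set of measure at most $4uT/r=16T\tau/r^2$. □

## 3. Proposed Method

Our analysis uses the following conditions.

**Assumption 3.1.**

- (A1) *Each $c_i$ is proper and lower semicontinuous, with $\operatorname{dom}c_i\subseteq[0,1]^{M_i}$.*
- (A2) *There is an integer $K\ge1$ such that, for all $i$, $j\in M_i$, $p\in\mathbb R^{M_i}$ and $r>0$, the set*
$$Z_{ij}(p,r):=\{z_j:\ z\in\mathcal S_i(p'),\ \|p'-p\|_\infty\le r\}$$
*can be covered by $K$ closed intervals of length $r$.*
- (A3) *A tree decomposition with bags of size at most $w$ is given.*
- (A4) *The intercepts $a_1,\dots,a_m$ are independent and have densities at most $\phi$, where $\phi\ge1$.*

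By (A1), the sets $\mathcal R_i(v)$ are non-empty and $\Phi$ is bounded below. The method is told the realized value of $a$, and its own random choices are independent of $a$.

The method has one parameter $L\ge32D$. Put $s_0=1$ and, for $k\ge1$,

$$L_k=Lk^2,\quad s_k=\frac{s_{k-1}}{L_k^3},\quad r_k=\frac{s_k}{L_k},\quad \tau_k=\frac{s_k^2}{L_k^4},\quad g_k=\frac{s_k^2}{L_k^6},\quad \gamma_k=\frac{s_k}{L_k^8}.$$

The last five sequences decrease, and

$$\gamma_k\le r_k,\qquad D\gamma_ks_{k-1}\le\frac{\tau_k}2,\qquad g_k\le\frac{\tau_k}4,\tag{3.1}$$

$$\tau_{k+1}\le r_{k+1}^2\le\frac{g_k}{4D^2},\qquad s_{k-1}\gamma_{k+1}\le\frac{g_k}{4D^2}.\tag{3.2}$$

At each level $k\ge1$, draw a shift $\theta_k$ uniformly from $[0,s_k)$. The points $\theta_k+s_k\mathbb Z$ cut $\mathbb R$ into half-open *level-$k$ intervals*. Let $I_k(t)$ be the one that contains $t$. For each $i$, each $j\in M_i$ and each level-$k$ interval $I$, draw a weight $\xi_{kij}(I)$ uniformly from $[0,\tau_k/(4D)]$. All draws are independent, and a weight is generated only when it is first needed. Define the penalty

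$$P_k(x):=\sum_i\sum_{j\in M_i}\xi_{kij}\big(I_k(x_{ij})\big)\in[0,\tau_k/4].$$

**Algorithm 3.2.** *Multiscale Proximal Method*

(1) Choose $L\ge32D$ and $u^0_i\in\mathcal R_i(0)$. Set $\mathcal B_i^0=[0,1]^{M_i}$ and $k=1$.

(2) For each $i$, make a proximal call at every point
$$v=-\mathcal F_i(u^{k-1})+\gamma_{k+1}q,\qquad q\in\mathbb Z^{M_i},\quad\|\gamma_{k+1}q\|_\infty\le ns_{k-1}.$$
Let $X_i^k$ consist of $u_i^{k-1}$ and the answers that lie in $\mathcal B_i^{k-1}$.

(3) Compute a $(g_k/2)$-minimizer $u^k$ of $\Phi+P_k$ on $X^k=\prod_iX_i^k$.

(4) Set $\mathcal B_i^k=\mathcal B_i^{k-1}\cap\prod_{j\in M_i}I_k(u^k_{ij})$ for each $i$. Set $k\leftarrow k+1$ and go to **Step 2**.

We say that $x,y\in\mathcal C$ *agree up to level $k$* if $I_l(x_{ij})=I_l(y_{ij})$ for all coordinates and all $1\le l\le k$. In that case $\|x-y\|_\infty\le s_k$ and $P_l(x)=P_l(y)$ for $l\le k$. A point of $\mathcal C$ lies in $\mathcal B^k=\prod_i\mathcal B_i^k$ exactly when it agrees with $u^k$ up to level $k$.

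**Lemma 3.3.** *Suppose (A1) and (A3) hold. Then the first $k$ iterations can be carried out with $(Lk)^{O(w)}$ proximal calls and operations.*

*Proof.* Consider iteration $k$, and put $u=u^{k-1}$, $\gamma=\gamma_{k+1}$. Since $s_{k-1}/\gamma\le L_{k+1}^{14}$, Step 2 makes at most $(2ns_{k-1}/\gamma+1)^w\le L_{k+1}^{15w}$ calls per firm.

By (2.3), the objective in Step 3 is a sum of terms that each depend on one firm, plus

$$\frac12\sum_j\Big(\sum_i(y_{ij}-u_{ij})\Big)^2.$$

In this last sum, round each $y_{ij}-u_{ij}$ toward zero to a multiple of $\gamma$. As $|y_{ij}-u_{ij}|\le s_{k-1}$, the objective changes by at most $D^2s_{k-1}\gamma\le g_k/4$. So it suffices to minimize the rounded objective exactly.

Root the tree decomposition, and attach each firm to one node whose bag contains $M_i$. For each node, form a table indexed by the rounded partial supplies to the markets in its bag. An entry is the least value, given these partial supplies, of the sum of two kinds of terms: those of the firms attached in the subtree, and the quadratic terms of the markets that occur in the subtree but not in the bag. Every firm serving a market of the latter kind is attached in the subtree, by Definition 2.2.

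To compute the table of a node, first add to each child's table the quadratic terms of the markets that leave, and minimize over those coordinates. Then combine the resulting tables and the lists $X_i^k$ of the attached firms by min-plus convolutions. At the root, add the remaining quadratic terms, minimize, and trace back a minimizer. Each table has at most $L_{k+1}^{15w}$ entries, and there are $O(m+n)$ convolutions. Summing over the iterations gives the claim. □

The boxes $\mathcal B^k$ depend on $a$, so Lemma 2.3 cannot be applied to the problems restricted to them. We work instead with functions defined on all of $\mathcal C$, whose penalties do not depend on $a$:

$$\Phi_k:=\Phi+P_1+\dots+P_k,\qquad N_k(\tau):=\{x\in\mathcal C:\ \Phi_k(x)\le\inf\nolimits_{\mathcal C}\Phi_k+\tau\},$$

with $\Phi_0=\Phi$. Since $0\le P_k\le\tau_k/4$, we have $N_k(\tau)\subseteq N_{k-1}(\tau+\tau_k/4)$. With (3.1) and (3.2), this gives

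$$N_k(\tau_{k+1})\subseteq N_k(g_k)\subseteq N_{k-1}(\tau_k/2)\qquad(k\ge1).\tag{3.3}$$

Define a reference price $p^k$ by $p_j^k=\inf\{p_j(x):x\in N_{k-1}(\tau_k)\}$. Cover each set $Z_{ij}(p^k|_{M_i},2r_k)$ by at most $K$ closed intervals of length $2r_k$, chosen greedily from the left. Enlarge each of them by $r_k$ on both sides, and call the results the *guard intervals* of $(i,j)$ at level $k$. A level-$k$ interval is *marked* for $(i,j)$ if it contains the midpoint of one of these guard intervals. Consider the following events.

- $E_k^1$: $\|\sigma(x)-\sigma(y)\|_\infty\le r_k$ for all $x,y\in N_{k-1}(\tau_k)$.
- $E_k^2$: no guard interval at level $k$ contains a point of $\theta_k+s_k\mathbb Z$.
- $E_k^3$: for every $(i,j)$ and every interval $I$ marked for it, the indicator of $x_{ij}\in I$ is constant on $N_k(g_k)$.

Let $E$ be the intersection of these events over all $k\ge1$.

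**Lemma 3.4.** *Suppose (A1), (A2) and (A4) hold, $\delta\in(0,1)$ and $L\ge32DK\phi/\delta$. Then $\Pr(E)\ge1-\delta$.*

*Proof.* Fix a market $j$, served by $n_j$ firms, and condition on everything except $a_j$. Then $\Phi_{k-1}=A-a_j\sigma_j$, where $A$ does not depend on $a_j$ and $\sigma_j\in[0,n_j]$. Apply Lemma 2.3 and sum over $j$. The event $E_k^1$ fails with probability at most

$$16\phi D\tau_k/r_k^2=16\phi D/L_k^2 .$$

The guard intervals at level $k$ depend only on $a$ and the draws at earlier levels. There are at most $DK$ of them, each of length $4r_k$. So $E_k^2$ fails with probability at most

$$4DKr_k/s_k=4DK/L_k .$$

The marked intervals do not depend on the level-$k$ weights. Fix an interval $I$ marked for $(i,j)$, and condition on everything except $\xi_{kij}(I)$. Apply Lemma 2.3 to $\Phi_k$, with $t$ the indicator of $x_{ij}\in I$, $\xi=-\xi_{kij}(I)$, $\tau=g_k$ and $r=1/2$. The density of $\xi$ is $4D/\tau_k$. Summing over at most $DK$ marked intervals, we see that $E_k^3$ fails with probability at most

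$$DK\cdot64\cdot\frac{4D}{\tau_k}\,g_k=256D^2K/L_k^2 .$$

The three bounds add up to at most $(\frac1{64}+\frac18+\frac14)\delta/k^2$, and the sum of this over $k$ is less than $\delta$. □

The next lemma shows that replies from a near-minimizer do not see the penalties.

**Lemma 3.5.** *Suppose $E$ occurs, and let $k\ge1$. Let $x\in N_{k-1}(\tau_k/2)$, and let $z\in\mathcal R_i(v)$ with $\|v+\mathcal F_i(x)\|_\infty\le\gamma_k$. Then:*

(a) $\|z-x_i\|_\infty\le r_k$;

(b) *for each $j\in M_i$, some guard interval of $(i,j)$ at level $k$ contains both $x_{ij}$ and $z_j$;*

(c) *$x$ and $(z,x_{-i})$ agree up to level $k$.*

*Proof.* We use induction on $k$. Put $y=(z,x_{-i})$. First, $x$ and $y$ agree up to level $k-1$. This is trivial for $k=1$. For $k\ge2$ it follows from the induction hypothesis, because $x\in N_{k-2}(\tau_{k-1}/2)$ by (3.3) and $\gamma_k\le\gamma_{k-1}$.

Thus $\|z-x_i\|_\infty\le s_{k-1}$, and $P_1,\dots,P_{k-1}$ take the same values at $x$ and $y$. By (2.4) and (3.1),

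$$\Phi_{k-1}(y)-\Phi_{k-1}(x)=\Phi(y)-\Phi(x)\le D\gamma_ks_{k-1}\le\tau_k/2 .$$

So both $x$ and $y$ lie in $N_{k-1}(\tau_k)$. Since $\sigma(y)-\sigma(x)=z-x_i$, the event $E_k^1$ gives (a).

The same event gives $\|p(y)-p^k\|_\infty\le r_k$. By Definition 2.1 we have $z\in\mathcal S_i(v-z)$, and by (1.2),

$$v-z=\big(v+\mathcal F_i(x)\big)+p(y)|_{M_i}.$$

Hence $v-z$ is within $\gamma_k+r_k\le2r_k$ of $p^k|_{M_i}$, so $z_j\in Z_{ij}(p^k|_{M_i},2r_k)$ for each $j\in M_i$. Together with (a), this proves (b). By $E_k^2$, each guard interval lies in one level-$k$ interval, and (c) follows. □

**Lemma 3.6.** *Suppose $E$ occurs. Then, for every $k\ge1$, all points of $N_k(g_k)$ agree up to level $k$.*

*Proof.* Let $x,y\in N_k(g_k)$. For $k\ge2$, both lie in $N_{k-1}(g_{k-1})$ by (3.3), so by induction they agree up to level $k-1$. By (3.3) again, Lemma 3.5 applies to $x$ with $v=-\mathcal F_i(x)$. Part (b) and $E_k^2$ show that $I_k(x_{ij})$ is marked for $(i,j)$. Then $E_k^3$ gives $y_{ij}\in I_k(x_{ij})$. □

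**Lemma 3.7.** *Suppose $E$ occurs. Then $u^k\in N_k(g_k)$ for every $k\ge1$.*

*Proof.* We use induction on $k$. Take any $y\in N_k(\tau_{k+1}/2)$. We have $y\in\mathcal B^{k-1}$. This is trivial for $k=1$. For $k\ge2$, both $y$ and $u^{k-1}$ lie in $N_{k-1}(g_{k-1})$, so Lemma 3.6 applies.

It follows that $\|\mathcal F_i(y)-\mathcal F_i(u^{k-1})\|_\infty\le ns_{k-1}$. So Step 2 makes a call at some $v_i$ with $\|v_i+\mathcal F_i(y)\|_\infty\le\gamma_{k+1}$. Let $z_i$ be the answer, and put $z=(z_1,\dots,z_n)$. By Lemma 3.5 at level $k+1$, we have $\|z-y\|_\infty\le r_{k+1}$, and $z$ agrees with $y$ up to level $k+1$. In particular $z\in X^k$.

From (2.2) and (2.4),

$$\Phi_k(z)-\Phi_k(y)=\Phi(z)-\Phi(y)\le D\gamma_{k+1}r_{k+1}+\tfrac12D^2r_{k+1}^2 .$$

With (3.1) and (3.2), this yields

$$\Phi_k(z)\le\inf\Phi_k+\big(\tfrac12+D+\tfrac12D^2\big)r_{k+1}^2\le\inf\Phi_k+g_k/2 .$$

On $X^k\subseteq\mathcal B^{k-1}$, the functions $\Phi_k$ and $\Phi+P_k$ differ by a constant. Step 3 therefore gives $\Phi_k(u^k)\le\Phi_k(z)+g_k/2\le\inf\Phi_k+g_k$. □

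We can now prove the main result.

**Theorem 3.8.** *Suppose Assumption 3.1 holds, $\delta\in(0,1)$ and $L\ge32DK\phi/\delta$. With probability at least $1-\delta$, over $a$ and the draws of the method, the sequence $\{u^k\}$ generated by Algorithm 3.2 converges to a solution $u^*$ of MVI (1.1)–(1.2), and*

$$\|u^k-u^*\|_\infty\le s_k\le L^{-3k},\qquad\operatorname{reg}(u^k)\le g_k\le L^{-6k}\qquad\forall\,k\ge1 .$$

*The first $k$ iterations use $(Lk)^{O(w)}$ proximal calls and operations.*

*Proof.* The cost bound is Lemma 3.3. The boxes $\mathcal B^k$ are nested, contain $u^k$, and have sides at most $s_k$. So $\{u^k\}$ always converges to some $u^*$, with $\|u^k-u^*\|_\infty\le s_k$.

Suppose $E$ occurs, which has probability at least $1-\delta$ by Lemma 3.4. Let $z$ be a best reply of firm $i$ at $u^k$. By Lemma 3.7, (3.3) and Lemma 3.5(c), the points $u^k$ and $(z,u^k_{-i})$ agree up to level $k$. Hence

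$$\Phi(u^k)-\Phi(z,u^k_{-i})=\Phi_k(u^k)-\Phi_k(z,u^k_{-i})\le g_k .$$

Thus $\operatorname{reg}(u^k)\le g_k$. By (2.1), for all $y\in\mathcal C$,

$$\langle\mathcal F(u^k),y-u^k\rangle+h(y)-h(u^k)\ge-ng_k .$$

Let $k\to\infty$. As $\mathcal F$ is continuous and each $h_i$ is lower semicontinuous, we obtain $u^*\in\mathcal C$ and $u^*\in\Omega$. □

## 4. Second Proposed Method

The parameter $L$ in Theorem 3.8 depends on $K$, $\phi$ and $\delta$. Since $\operatorname{reg}(u^k)$ can be computed, we can search for $L$ by doubling.

**Algorithm 4.1.** *Restarted Multiscale Proximal Method*

(1) Set $L=32D$.

(2) Run Algorithm 3.2 with fresh random draws, and compute $\operatorname{reg}(u^k)$ after each iteration.

(3) As soon as $\operatorname{reg}(u^k)>g_k$, set $L\leftarrow2L$ and go to **Step 2**.

**Theorem 4.2.** *Suppose (A1)–(A3) hold.*

(a) *For Lebesgue-almost every $a\in\mathbb R^m$, with probability one, Algorithm 4.1 restarts only finitely often. Its last run converges to some $u^*\in\Omega$ and satisfies the estimates of Theorem 3.8.*

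(b) *Suppose (A4) also holds, and let $\varepsilon,\delta\in(0,\frac12]$. Stop the method when it finds a point with $\operatorname{reg}\le\varepsilon$. With probability at least $1-\delta$, it stops within*
$$\big(DK\phi\,\delta^{-1}\log_2(1/\varepsilon)\big)^{O(w)}$$
*proximal calls and operations.*

*Proof.* (a) Let $a$ be uniform on a unit cube, so that $\phi=1$. By Theorem 3.8, the run with $L=2^\nu\cdot32D$ is abandoned with probability at most $K2^{-\nu}$. So, with probability one, not all runs are abandoned. A run that is never abandoned has $\operatorname{reg}(u^k)\le g_k$ for all $k$, and the proof of Theorem 3.8 then gives its convergence to a point of $\Omega$. Fubini's theorem and a countable covering of $\mathbb R^m$ by unit cubes finish the proof.

(b) Each run stops or is abandoned within $\lceil\log_2(1/\varepsilon)\rceil$ iterations. The first run with $L\ge32DK\phi/\delta$ has $L\le64DK\phi/\delta$, and it is abandoned with probability at most $\delta$. Now sum the bounds of Lemma 3.3 over the runs up to that one. □

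When the strategy sets are finite, one random number can replace the $m$ random intercepts. Let $\eta\in(0,1]$. We call $e\in[-1,1]^m$ an *$\eta$-transversal direction* if

$$|\langle e,z-z'\rangle|\ge\eta\|z-z'\|_\infty\qquad\forall\,i,\ \forall\,z,z'\in\operatorname{dom}c_i.\tag{4.1}$$

**Theorem 4.3.** *Suppose (A1) and (A3) hold, and each $\operatorname{dom}c_i$ has at most $K$ points, at mutual $\ell_\infty$-distance at least $\Delta\in(0,\frac12]$. Let $a=a^0+\xi e$, where $a^0\in\mathbb R^m$ is arbitrary, $e$ is $\eta$-transversal, and $\xi$ has density at most $\phi$, with $\phi\ge1$. Let $\delta\in(0,\frac12]$ and $L=32DK\phi/(\eta\delta)$. With probability at least $1-\delta$, Algorithm 3.2 reaches an exact equilibrium within $(L\log_2(1/\Delta))^{O(w)}$ proximal calls and operations.*

*Proof.* We change two definitions in Section 3. The guard intervals of $(i,j)$ at level $k$ are now the intervals $[z_j-2r_k,z_j+2r_k]$ with $z\in\operatorname{dom}c_i$. The event $E_k^1$ now requires

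$$|\langle e,\sigma(x)-\sigma(y)\rangle|\le\eta r_k\qquad\forall\,x,y\in N_{k-1}(\tau_k).$$

Apply Lemma 2.3 with $t=\langle e,\sigma\rangle$ and $T=D$. The new event $E_k^1$ fails with probability at most $16\phi D/(\eta L_k)^2\le\delta/(64k^2)$. The other two bounds in Lemma 3.4 are unchanged, so $\Pr(E)\ge1-\delta$.

In Lemma 3.5, part (a) now follows from $E_k^1$ and (4.1). Part (b) follows from (a) and $z\in\operatorname{dom}c_i$. Part (c), Lemmas 3.6 and 3.7, and the proof of Theorem 3.8 are unchanged. Finally, $u^k=u^*$ as soon as $s_k<\Delta$, which holds for $k=\lceil\log_2(1/\Delta)\rceil$. □

**Remark 4.4.** Suppose the options of each firm are totally ordered componentwise, as for plants that are either on or off. Then the common shock $e=(1,\dots,1)$ is $1$-transversal. In general, if $e$ is uniform on $[0,1]^m$, each inequality in (4.1) fails with probability at most $2\eta$. So at least half of these directions are $\eta$-transversal with $\eta=1/(2nK^2)$.

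## 5. Application in Oligopolistic Equilibrium

### 5.1. Costs that satisfy the covering condition

Fix $\mu\in(0,1]$. We call a function $c$ as in (A1) a *$\mu$-regular piece* if it has one of the following forms. In (ii) and (iii), $d$ is a unit vector, $J$ is a compact interval, and $c(td)=\varphi(t)$ on the domain.

- (i) The function $c+\frac{1-\mu}2\|\cdot\|^2$ is convex.
- (ii) $\operatorname{dom}c=\{td:t\in J\}$, and $\varphi$ is of class $C^2$ with $|\varphi''+1|\ge\mu$ on $J$.
- (iii) $\operatorname{dom}c=\{td:t\in J\cap\lambda\mathbb Z\}$ for some $\lambda>0$, and $\varphi$ is convex.

**Proposition 5.1.** *Suppose $|M_i|\le w$ and each $c_i$ is the minimum of at most $N$ $\mu$-regular pieces. Then (A2) holds with $K=N(\lceil2\sqrt w/\mu\rceil+3)$.*

*Proof.* Let $z\in\mathcal S_i(p)$, and let $c$ be a piece with $c(z)=c_i(z)$. Since $c\ge c_i$, the point $z$ also lies in the supply set of $c$ at $p$. So we may treat a single piece. Let $z,z'$ lie in its supply sets at prices $p,p'$ with $\|p-p'\|\le2\sqrt w\,r$.

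In case (i), $f=c+\frac12\|\cdot\|^2$ is $\mu$-strongly convex, and $z$ minimizes $f-\langle p,\cdot\rangle+\frac12\|\cdot-z\|^2$. Hence $p\in\partial f(z)$, and likewise $p'\in\partial f(z')$. So $\|z-z'\|\le2\sqrt w\,r/\mu$.

In case (ii), an interior point $z=td$ satisfies $\varphi'(t)+t=\langle p,d\rangle$. The left side is monotone in $t$, with slope at least $\mu$ in absolute value. This gives the same bound for interior points, and the endpoints need two more intervals.

In case (iii), let $z=td$ and $z'=t'd$ with $t<t'$. Comparing $t$ with $t+\lambda$, and $t'$ with $t'-\lambda$, gives

$$\frac{\varphi(t+\lambda)-\varphi(t)}\lambda+t+\lambda\ge\langle p,d\rangle,\qquad\frac{\varphi(t')-\varphi(t'-\lambda)}\lambda+t'-\lambda\le\langle p',d\rangle .$$

By convexity, $t'-t\le2\sqrt w\,r+2\lambda$. If $r\ge\lambda$, then $\lceil2\sqrt w\rceil+2$ intervals suffice. If $r<\lambda$, there are at most $2\sqrt w+3$ points to cover. □

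With $\mu=1$, this covers the piecewise linear concave costs of [15], fixed charges, minimum loads, and any choice among $N$ convex multi-product technologies. Case (iii) covers indivisible units, with no dependence on the number of units.

The five cost functions used in [18] also satisfy (A2) in a market of unit slope, once their domains are bounded and rescaled. Two of them are convex. The functions $-x^2-x$ on $[0,2]$ and $5x+\ln(1+10x)$ on $[1,2]$ are of type (ii). For $8-x^3$ on $[0,2]$, only the endpoints can be best replies, because $h_i(x)-(8-2x)=x(2-x)(x+1)$ is positive between them.

### 5.2. The covering condition cannot be dropped

Let $g$ be a $C^1$ function on $[0,1]^2$ whose gradient is $\Lambda$-Lipschitz. A point $y$ is a *$\beta$-KKT point* if $\partial_jg(y)\le\beta$ whenever $y_j>0$, and $\partial_jg(y)\ge-\beta$ whenever $y_j<1$. Fearnley et al. [7] proved that finding such a point is complete for the class CLS, when $g$ and $\nabla g$ are given by well-behaved arithmetic circuits and $\Lambda,\beta$ are given in binary.

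**Proposition 5.2.** *Without (A2), finding a point within $\ell_\infty$-distance $\varepsilon$ of $\Omega$, with $\varepsilon$ given in binary, is CLS-hard for two firms and two markets. The same costs and the same $\varepsilon$ work for every $a\in[\frac32,\frac74]^2$.*

*Proof.* Write $\mathbf 1=(1,1)$, and define

$$c_2(z)=\langle\mathbf 1,z\rangle-\tfrac12\|z\|^2\ \text{ on }[0,1]^2,\qquad c_1(z)=\langle\mathbf 1,z\rangle-\tfrac12\|z\|^2+g(4z)\ \text{ on }[0,\tfrac14]^2 .$$

Let $x\in\Omega$. The best reply of firm 2 is $x_2=a-\mathbf 1-x_1\in[\frac14,\frac34]^2$. Then $x_1$ minimizes $g(4z)+\frac12\|z-x_1\|^2$ on $[0,\frac14]^2$, so $y^*=4x_1$ is a $0$-KKT point of $g$.

Take $\varepsilon=\min\{1/20,\ \beta/(12\Lambda)\}$. A point within $\varepsilon$ of $x$ gives $y$ with $\|y-y^*\|_\infty\le4\varepsilon$. Move each coordinate of $y$ that is within $4\varepsilon$ of $0$ or $1$ to that endpoint, and call the result $\hat y$. Then $\|\hat y-y^*\|\le12\varepsilon$. Moreover, $\hat y_j>0$ implies $y_j^*>0$, and $\hat y_j<1$ implies $y_j^*<1$. So $\hat y$ is a $\beta$-KKT point. □

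## 6. Final Remark

We have shown that random demand alone makes global Nash–Cournot equilibria computable in polynomial time, with high probability. The result holds for affine prices, networks of bounded treewidth and costs satisfying (A2). It uses only proximal calls and needs neither prox-convexity nor condition (1.3).

We prove no polynomial bound for a prescribed intercept. The exponents are large, so the result concerns complexity and not practical speed. Condition (A2) can fail for smooth costs whose curvature reaches the critical value $-1$ at a best reply. Proposition 5.2 shows that such costs can be hard when firms choose two-dimensional outputs, but it does not settle networks in which each firm has one scalar decision. The treewidth bound enters only through Lemma 3.3, so the analysis applies to any class of networks on which Step 3 can be done efficiently.
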